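# How Much Randomization Does an Uncertainty Directed Trial Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian uncertainty directed (BUD) design selects each arm with probability proportional to the $h$-th power of its expected information gain. A finite $h$ is usually seen as the price of randomizing the myopic rule $h=\infty$. We show that it can be necessary for efficiency. We study the regret against backward induction in two trials with binary outcomes, a fixed number $K\ge2$ of experimental arms, a posterior variance criterion and $T\to\infty$ patients. For truncated treatment effects with uniform priors, the myopic rule has relative regret of order $1/\log T$. For response rates whose prior mixes a point mass and a uniform law, its relative regret does not vanish, and it can be worse than balanced randomization. In both trials the best constant $h$ is of order $\log T/\log\log T$, and the smallest relative regret is of order $(\log\log T/\log T)^2$. We find both leading constants. No nondecreasing schedule fixed independently of $T$ improves the regret constant for all large $T$, but a balanced initial phase whose length depends on $T$ gives regret of smaller order.

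**Keywords:** Multi-arm trials, Response-adaptive randomization, Backward induction, Bayes risk, Lower bounds.

## 1 Introduction

We ask how closely the BUD designs of Ventz, Cellamare, Bacallado and Trippa [1] can approach the optimal sequential design. These designs compute the information expected from one more patient on each arm, and randomize in proportion to a power $h$ of this gain. Simulations in [1] place them near the optimum in several problems. The asymptotic theory there treats the sum of posterior variances under conjugate priors. It shows that the allocation proportions converge, and that the limit approaches the Neyman allocation as $h$ grows.

Later analyses of BUD designs also concern allocation. Bonsaglio et al. [2] extend the limit to exponential families and prove central limit theorems for two arms. Kotecha et al. [3] obtain a limit for factorial trials with randomization probabilities bounded below. Related work supports the myopic rule itself. Mittal et al. [4] show that a one-step variance rule attains the optimal risk constant in a regular parametric setting, and there are guarantees for Gaussian linear models [5, 6]. These results suggest taking $h$ as large as the need to randomize allows.

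This advice fails in two simple trials where the estimand has an atom. The first uses the opening example of an information metric in [1], the variance of the positive part of each treatment effect. The second uses the variance of each response rate, with a prior under which a treatment may equal a known standard. In both, the regret has two terms. One comes from the distance to the Neyman allocation and decreases with $h$. The other comes from arms that receive a vanishing share of the patients. It increases with $h$ and cannot be seen in the limiting proportions. Balancing the two gives a sharp lower bound on what tuning can achieve.

Some qualitative ideas behind this result are known. One-step rules can undervalue measurements when the value of information is not concave [7]. Expected improvement samples inferior arms logarithmically often [8], and randomizing it improves best-arm identification [9]. Wei and Hero [10] temper an allocation exponent to avoid premature commitment in sparse estimation, with a loss that counts only the nonzero components. To our knowledge, the regret expansions, the optimal exponent and the lower bound below are new.

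Section 2 defines the trials and computes the optimal risk. Sections 3 and 4 give the regret in each trial, and Section 5 optimizes over $h$. Section 6 discusses the scope of the results. Proofs are in the appendix.

## 2 Uncertainty Directed Designs and Their Regret

Patient $t$ receives arm $A_t$ and responds with probability $\theta_{A_t}$. The data on the first $t$ patients are $\Sigma_t$, and $N_a=N_a(t)$ of these patients received arm $a$. We fix $K\ge2$ and follow the three steps of [1].

**Step (1) - Arms and priors:** The response rates are independent a priori.

- *Trial I.* There is a control $a=0$, and there are experimental arms $1,\dots,K$. All priors are uniform on $(0,1)$. The estimands are $\phi_a=(\theta_a-\theta_0)^+$.
- *Trial II.* There are experimental arms $1,\dots,K$. Each $\theta_a$ equals a known rate $\xi\in(0,1)$ with probability $1-q$, and is uniform with probability $q\in(0,1)$. The estimands are $\phi_a=\theta_a$.

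**Step (2) - Measure of uncertainty:** The utility is $-X_t$, where
$$X_t=\sum_{a=1}^K V_t(a),\qquad V_t(a)=\operatorname{Var}(\phi_a\mid\Sigma_t).$$
The gain of arm $a$ is $\Delta_t(a)=X_t-\mathbb E[X_{t+1}\mid\Sigma_t,A_{t+1}=a]$.

**Step (3) - Randomization:** The BUD design with schedule $h(\cdot)$ selects arm $a$ with probability
$$\rho_t(a)\propto\Delta_t(a)^{h(t)},\qquad h(t)\in[0,\infty].$$
The value $0$ gives balanced randomization. The value $\infty$ gives the myopic rule, with ties broken uniformly.

The Bayes risk of a design is $R_T=\mathbb EX_T$, where the expectation includes the prior. Its minimum over all sequential designs, attained by backward induction, is $R_T^\star$. We study the scaled regret
$$\mathcal R_T=T(R_T-R_T^\star),$$
and write $\mathcal R_T(h)$ when the schedule is constant.

### 2.1 Asymptotic Risk of the Optimal Design

Call an experimental arm *active* if $\theta_a>\theta_0$ in Trial I, or if $\theta_a\ne\xi$ in Trial II. Let $k$ be the number of these arms, and call the control active if $k\ge1$. Put $\sigma(x)=\sqrt{x(1-x)}$. Define $s_a=\sigma(\theta_a)$ for active experimental arms, $s_0=\sqrt k\,\sigma(\theta_0)$ for the control, and $s_a=0$ for inactive arms. Let $S=\sum_a s_a$. When $S>0$, the Neyman proportions are $s_a/S$.

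**Proposition 1.** *In both trials, $TR_T^\star=\mathbb ES^2+O(\log^{-3}T)$. The BUD design with $h(t)=0$ for $t<T^{4/5}$ and $h(t)=\infty$ afterwards has $\mathcal R_T=O(\log^{-3}T)$.*

The relative regret $R_T/R_T^\star-1$ is therefore asymptotic to $\mathcal R_T/\mathbb ES^2$.

To measure the cost of missing the Neyman proportions, let $\psi(y)=y+y^{-1}-2$ and $\varepsilon=1/(1+2h)$. With sums over pairs of active arms, put
$$\Psi_h=\sum_{a<b}s_as_b\,\psi\big((s_a/s_b)^{\varepsilon}\big),\qquad \Gamma(h)=\mathbb E\Psi_h,\qquad G=\mathbb E\sum_{a<b}s_as_b\log^2(s_a/s_b).$$
This is the cost of allocating in proportion to $s_a^{1-\varepsilon}$, which is the form of the limit found in [1].

The ratio $\psi(e^{\varepsilon x})/\varepsilon^2$ decreases to $x^2$ as $\varepsilon\downarrow0$, and $\Psi_0=\sum_{a<b}(s_a-s_b)^2$ is bounded. Hence $0<G<\infty$, the function $\Gamma$ is decreasing, and
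$$\Gamma(h)\ge \frac{G}{(1+2h)^2},\qquad \Gamma(h)\sim\frac{G}{4h^2}\quad(h\to\infty).\tag{1}$$

## 3 Trials with Truncated Treatment Effects

Trial I has the non-additive metric that [1] singles out as lying outside its asymptotic analysis.

**Theorem 1.** *In Trial I there are constants $0<c<C$, depending only on $K$, such that uniformly in $h\in[1,\infty]$,*
$$c\,\frac{T^{-1/(2h)}}{\log T}-O(\log^{-3}T)\;\le\;\mathcal R_T(h)-\Gamma(h)\;\le\;C\,\frac{T^{-1/(2h)}}{\log T}+O(\log^{-3}T).$$

In particular, the myopic rule has regret of order $1/\log T$. By Proposition 1, backward induction reaches the same risk with order $T/\log T$ fewer patients.

**Remark 1.** Informally, suppose an arm has a small posterior probability $p$ of being active. Its contribution to the risk is proportional to $p$, while its gain is proportional to $p^2$. The myopic rule abandons the arm when a modest block of further patients would still be valuable. Randomization supplies these patients.

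## 4 Trials with Point-Mass Priors

In Trial II the same mechanism changes the leading term of the risk. Put
$$D=\sigma(\xi)\,\mathbb E[(K-k)S]=\frac{\pi}{8}\,\sigma(\xi)K(K-1)q(1-q).$$

**Theorem 2.** *In Trial II, uniformly in $h\in[1,\infty]$,*
$$\mathcal R_T(h)=\Gamma(h)+(D+o(1))\,T^{-1/(6h)}+O(\log^{-3}T).$$
*Constant schedules $h_T\in[0,\infty]$ satisfy $R_T/R_T^\star\to1$ if and only if $h_T\to\infty$ and $h_T=o(\log T)$. Any BUD design that is myopic from a time $o(T^{2/3})$ onwards has $\liminf\mathcal R_T\ge D$.*

**Example 1. Optimal proportions with a risk above that of balanced randomization.** Take $\xi=1/2$. Under the myopic rule, $N_a(T)/T\to s_a/S$ in probability on $\{S>0\}$, so the limiting allocation is optimal. The limits of $TR_T$ are as follows.

| Design | Limit of $TR_T$ | $K=10,\ q=0.1$ |
|---|---|---|
| Backward induction | $\frac{Kq}{6}+K(K-1)q\cdot\frac{q\pi^2}{64}$ | 0.305 |
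| Balanced | $\frac{Kq}{6}+K(K-1)q\cdot\frac16$ | 1.667 |
| Myopic | $\frac{Kq}{6}+K(K-1)q\big(\frac{q\pi^2}{64}+\frac{(1-q)\pi}{16}\big)$ | 1.896 |

For every $K\ge2$ and $q\le0.7$, the myopic rule is asymptotically worse than balanced randomization. As $q\to0$, the ratio of its limit to the optimal one tends to $1+3\pi(K-1)/8$, which exceeds $K$. The BUD design with $h=\sqrt{\log T}$ attains the first row.

## 5 Choice of the Randomization Parameter

Let $\lambda=2$ in Trial I and $\lambda=12$ in Trial II. Define
$$h_T^\circ=\frac{\log T}{\lambda\log\log T},\qquad B_T=\frac{\lambda^2G}{4}\Big(\frac{\log\log T}{\log T}\Big)^2 .$$

**Theorem 3.** *The following hold in both trials.*

*(i) $\inf_{h\in[0,\infty]}\mathcal R_T(h)\sim\mathcal R_T(h_T^\circ)\sim B_T$.*

*(ii) If $\mathcal R_T(h_T)\sim B_T$, then $h_T\sim h_T^\circ$.*

*(iii) Every deterministic nondecreasing schedule $h(\cdot)$ that does not depend on $T$ has $\limsup_{T}\mathcal R_T/B_T\ge1$.*

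Thus even the best constant exponent wastes order $T(\log\log T/\log T)^2$ patients relative to backward induction.

## 6 Discussion

Convergence to the optimal proportions does not certify that an uncertainty directed design is efficient. An arm with a negligible share of the patients can carry a substantial share of the risk. In our two trials, some randomization is therefore useful even to an investigator who cares only about information.

Theorem 3 limits what the exponent can achieve. Proposition 1 passes this limit with a balanced initial phase matched to the planned sample size. By Theorem 2, a phase of length $o(T^{2/3})$ followed by the myopic rule is too short in Trial II.

These results concern Bayes risk with fixed $K$, fixed priors and large $T$. They do not contradict the finite-sample comparisons in [1], and $h_T^\circ$ is not a numerical recommendation for a few hundred patients. We have not identified the constant of the second term in Theorem 1, and we do not treat entropy criteria.

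## Appendix: Proofs

### A.1 Conventions

Put $L=\log T$ and $r=2h$, and take $T$ large. Positive constants $c,C$ depend only on $K,q,\xi$ and may change between occurrences. We write $Y\preceq Z$ for $Y\le L^CZ$. A statement holds *with high probability* (w.h.p.) if it fails with probability $O(L^{-7})$ under the joint law of $\theta$ and the trial. These bounds are uniform over the designs under consideration.

Draw $\theta$ and an infinite outcome sequence for each arm in advance. Let $\mathcal F_t$ be generated by these and by $A_1,\dots,A_t$. The mean of the first $n$ outcomes of arm $a$ is $\hat\theta_{a,n}$.

The symbols $P_t,E_t,\operatorname{Cov}_t$ refer to a draw $\vartheta$ from the posterior given $\Sigma_t$. Let $m_a=E_t\vartheta_a$, and let $p_b$ be the posterior probability that experimental arm $b$ is active. Split $X_t=X_t^++X_t^-$ into the sums over active and inactive experimental arms.

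Put $g_t(a)=\Delta_t(a)^{1/2}$ and $\bar g_t=\max_ag_t(a)$. The *leader* is the first arm attaining this maximum. Time $t$ is *regular* if $\bar g_t\le T^{-1/2}$. With $1^\infty=1$, every BUD design satisfies
$$\frac{(g_t(a)/\bar g_t)^{r(t)}}{K+1}\le\rho_t(a)\le(g_t(a)/\bar g_t)^{r(t)}.\tag{2}$$

We use a form of Lenglart's inequality. Let $J\subset\{0,\dots,T-1\}$ satisfy $\{t\in J\}\in\mathcal F_t$, and let the arm $a_t$ be $\mathcal F_t$-measurable. The count $Q=\sum_{t\in J}1\{A_{t+1}=a_t\}$ has compensator $\bar Q=\sum_{t\in J}\rho_t(a_t)$. For $x,y>0$,
$$\mathbb P(Q\ge x,\ \bar Q\le y)\le \frac yx,\qquad \mathbb P(\bar Q\ge x,\ Q\le y)\le\frac{y+1}{x}.\tag{3}$$
To see this, stop just before the compensator exceeds $y$, or when the count exceeds $y$, respectively. The stopped count and compensator have equal means, and Markov's inequality applies.

### A.2 Posterior Estimates

Under a uniform prior, the posterior density after $n$ outcomes with mean $\hat\theta$ is $n+1$ times a binomial probability. It therefore satisfies
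$$f_n(x)\le(n+1)e^{-2n(x-\hat\theta)^2},\qquad (\log f_n)'(x)=n(\hat\theta-x)/\sigma^2(x).\tag{4}$$
Since outcomes are binary, the law of total variance gives
$$\Delta_t(a)=\sum_b\operatorname{Cov}_t(\phi_b,\vartheta_a)^2/\sigma^2(m_a).\tag{5}$$
In Trial I the covariance vanishes unless $a\in\{0,b\}$. Integration by parts against the beta density gives, in those cases,
$$|\operatorname{Cov}_t(\phi_b,\vartheta_a)|=\frac{E_t[\sigma^2(\vartheta_a);\ \vartheta_b>\vartheta_0]}{N_a+2}.\tag{6}$$
In Trial II, let $n=N_b$ and let $\mu$ be the mean of $f_n$. Then
$$g_t(b)=\frac{V_t(b)}{\sigma(m_b)},\quad V_t(b)=\frac{p_b\sigma^2(\mu)}{n+3}+p_b(1-p_b)(\mu-\xi)^2,\quad \frac{p_b}{1-p_b}=\frac{q}{(1-q)f_n(\xi)}.\tag{7}$$

**Lemma 1.** *The following hold for all data and all $t\le T$.*

*(a) $g_t(a)\le CL/(N_a+1)$. In Trial I the factor $L$ can be omitted.*

*(b) $X_t\le C\bar g_t$.*

*(c) In Trial I, for $b\ge1$ and $a\in\{0,b\}$, we have $g_t(b)\le p_b$ and $g_t(a)\ge p_b^2/(8(N_a+2)^2)$.*

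*(d) In Trial I, if $p_b<1/e$, then*
$$V_t(b)\le\frac{g_t(b)+p_b/(N_0+2)}{\log(1/(ep_b))}.$$

*Proof.* (a) In Trial I, use (5), (6) and $E_t\sigma^2(\vartheta_a)\le\sigma^2(m_a)$. In Trial II, concavity gives $\sigma(m_b)\ge p_b\sigma(\mu)$ and $\sigma^2(m_b)\ge(1-p_b)\sigma^2(\xi)$. Hence
$$g_t(b)\le (n+3)^{-1}+C\sqrt{1-p_b}\,(\mu-\xi)^2.$$
If $n(\hat\theta-\xi)^2\le2L$, then $(\mu-\xi)^2\le CL/(n+1)$. Otherwise (4) and (7) give $1-p_b\le CT^{-3}$.

(b) In Trial II this follows from (7). In Trial I, put $\gamma=\vartheta_b-\vartheta_0$. The positive part is nondecreasing and 1-Lipschitz, so
$$V_t(b)\le\operatorname{Cov}_t(\gamma^+,\gamma)\le(g_t(b)+g_t(0))/2.$$

(c) The upper bound follows from (5), (6) and $\sigma(m_b)\ge1/(N_b+2)$. The density of $\vartheta_a$ is at most $N_a+1$, so $P_t(\sigma^2(\vartheta_a)\le z)\le4z(N_a+1)$. Taking $z=p_b/(8(N_a+1))$ shows that the numerator in (6) is at least $zp_b/2$. This gives the lower bound.

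(d) The density of $\gamma$ is log-concave, being a convolution of log-concave densities. For such a density, the tail $F(x)=P_t(\gamma>x)$ is log-concave and $F(E_t\gamma)\ge1/e$ [11, Section 5]. Thus $E_t\gamma=-v<0$.

Put $\ell=\log(1/(ep_b))$. The chord of $\log F$ over $[-v,0]$ has slope at most $-\ell/v$. Therefore $F(x+y)\le F(x)e^{-\ell y/v}$ for $x,y\ge0$, and
$$E_t(\gamma^+)^2=2\int_0^\infty\!\!\int_0^\infty F(x+y)\,dy\,dx\le\frac{2v}{\ell}E_t\gamma^+\le\frac2\ell\operatorname{Cov}_t(\gamma^+,\gamma).$$
By (5) and (6), this covariance is at most $g_t(b)/2+p_b/(4(N_0+2))$. ∎

For any parameter set $H$ and any design, stopping when the posterior mass of $H$ first falls below $x$ gives
$$\mathbb P\big(\theta\in H,\ \min_{t\le T}P_t(H)<x\big)\le x.\tag{8}$$
Let $\Omega$ be the event on which the following three conditions hold.

- Every $\theta_a$ lies in $[L^{-7},1-L^{-7}]$. In Trial I, $|\theta_b-\theta_0|\ge L^{-7}$ for all $b\ge1$. In Trial II, $|\theta_b-\xi|\ge L^{-7}$ for active $b$.
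- $n(\hat\theta_{a,n}-\theta_a)^2\le8\log L$ for all $a$ and $1\le n\le T$.
- For each active experimental arm $b$ and each $t\le T$, the posterior gives mass at least $L^{-7}$ to the set where $b$ is active and all rates lie in $[L^{-7},1-L^{-7}]$.

Under any design, $\Omega$ holds w.h.p. The second condition follows from Hoeffding's maximal inequality on $O(L)$ dyadic blocks, and the third from (8).

On $\Omega$, inequality (4) gives, for the beta density of arm $a$,
$$f_n(x)\le T^{-11}\quad\text{if }L^{16}\le n\le T\text{ and }|x-\theta_a|\ge L^{-7}/3.\tag{9}$$
In Trial I we also have $\sigma(m_a)\succeq1$. This follows from $\sigma(m_a)\ge1/(N_a+2)$ when $N_a<L^{16}$, and from (9) otherwise.

**Lemma 2.** *On $\Omega$, the following hold for all $t\le T$.*

*(a) For active $a$, both $g_t(a)$ and $X_t^+$ are $\succeq1/(N_a+1)$.*

*(b) In Trial I, an inactive arm $b\ge1$ has $p_b\le T^{-10}$ if $N_0,N_b\ge L^{16}$. In all cases $p_b\preceq T^{-10}+\bar g_t^{1/2}$.*

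*(c) In Trial II, let $b$ be inactive, $n=N_b$ and $z_n=\sqrt n(\hat\theta_{b,n}-\xi)/\sigma(\xi)$. There are constants $C_1,c_0>0$ such that, for $n\ge L^{C_1}$,*
$$g_t(b)=(c_0+o(1))\,n^{-3/2}(1+z_n^2)e^{z_n^2/2},\qquad V_t(b)=(\sigma(\xi)+o(1))\,g_t(b).\tag{10}$$
*For $n<L^{C_1}$ we have $g_t(b)\ge V_t(b)\succeq1$. For all $n$, $g_t(b)\preceq(n+1)^{-3/2}$.*

*(d) Suppose $S>0$. If every active arm has $N_a\ge T^{1/3}$, then*
$$X_t^+=(1+O(T^{-c}))\sum_{a\text{ active}}s_a^2/N_a.$$
*At regular times, $g_t(a)=(1+O(T^{-c}))s_a/N_a$ for every active $a$. At all times, $\bar g_t\ge(1-o(1))S/T$.*

*(e) If $S=0$, the leader $a$ satisfies $\bar g_t\preceq(N_a+1)^{-3/2}$.*

*Proof.* (a) In Trial I, let $b\ge1$ be active and $a\in\{0,b\}$. The numerator in (6) is $\succeq1$ by the third condition of $\Omega$. Now use (5) and the Cauchy–Schwarz bound $V_t(b)\ge4(N_a+3)\operatorname{Cov}_t(\phi_b,\vartheta_a)^2$. In Trial II, use (7) and $p_b\sigma^2(\mu)\ge E_t[\sigma^2(\vartheta_b);\vartheta_b\ne\xi]\succeq1$.

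(b) The first claim follows from (9). If either count is below $L^{16}$, apply Lemma 1(c) to that arm.

(c) We have $z_n^2\le C\log L$. For $n\ge L^{C_1}$, Stirling's formula gives
$$f_n(\xi)=(1+o(1))\frac{\sqrt n\,e^{-z_n^2/2}}{\sqrt{2\pi}\,\sigma(\xi)}.$$
This tends to infinity if $C_1$ is large enough, so $p_b=o(1)$. Substitution in (7) proves (10). For smaller $n$, use $p_b\ge c/(n+1)$ and $\sigma^2(\mu)\ge c/(n+1)$ for the lower bound, and Lemma 1(a) for the upper bound.

(d) By (9), together with (7) in Trial II, each active experimental arm has $1-p_b\le T^{-10}$. Up to additive errors $O(T^{-10})$ in variances and covariances, we may therefore remove the positive part in Trial I and the point mass in Trial II. The beta variances are $(1+O(T^{-1/7}))\sigma^2(\theta_a)/N_a$. This gives the formula for $X_t^+$.

At a regular time, (a) ensures that the active counts exceed $T^{1/3}$. The same calculation and (5) give the gains, except for the contribution of inactive arms to $\Delta_t(0)$. By (b) and (6), that contribution is $\preceq T^{-1/2}N_0^{-2}$, which is negligible. The last claim follows from $\max_a s_a/N_a\ge S/T$ at regular times, and is immediate at other times.

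(e) In Trial II use (c). In Trial I, (5), (6) and (b) give $\bar g_t\preceq(T^{-10}+\bar g_t^{1/2})/(N_a+1)$. Hence $\bar g_t\preceq(N_a+1)^{-2}$. ∎

### A.3 Large Gains Are Rare

Let $M=\lceil T/L^3\rceil$. Let $\tau$ be uniform on $\{T-2M,\dots,T-M-1\}$ and independent of everything else.

**Lemma 3.** *Every BUD design has the following properties.*

*(a) W.h.p. the number of irregular times $t<T$ is $\preceq T^{1/2}$, and $\tau$ is regular.*

*(b) In Trial I, w.h.p. on $\{S>0\}$, we have $N_0(t)\ge L^{16}$ for all $t\ge L^C$.*

*(c) W.h.p. on $\{S=0\}$, we have $X_\tau\le CT^{-5/4}$.*

*(d) If $Y\ge0$ is a random variable and $TX_\tau\le Y$ w.h.p., then $TR_T\le\mathbb EY+O(L^{-3})$.*

*Proof.* Let $0<x\le1$. When $\bar g_t\ge x$, Lemma 1(a) shows that the leader has $N_a+1\le CL/x$. So the leader is selected at no more than $CL/x$ such times. Its selection probability is at least $1/(K+1)$. By (3), w.h.p. the number of such times is $\preceq1/x$. This proves (a).

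It also proves (b), because $N_0<L^{16}$ implies $\bar g_t\succeq1$ by Lemma 2(a). For (c), repeat the argument with Lemma 2(e). The number of times with $\bar g_t>T^{-5/4}$ is then $\preceq T^{5/6}$, and Lemma 1(b) applies.

For (d), Lemma 1(a,b) provides a constant $C_2$ such that $X_t>C_2L^4/T$ forces the leader to have $N_a+1\le M/(2(K+1)^2)$. If this happens at all of the last $M$ assignments, the leader is selected in at most $M/(2(K+1))$ of them. By Azuma's inequality, that has probability at most $e^{-cM}$.

Now stop at the first $t\ge\tau$ with $X_t\le C_2L^4/T$, or at $T$ if there is none. In the filtration of $\tau$ and the observed data, $X_t$ is a bounded supermartingale. Hence
$$TR_T\le\mathbb E\min(TX_\tau,C_2L^4)+CTe^{-cM}\le\mathbb EY+O(L^{-3}).\qquad∎$$

### A.4 Active Arms

With sums over active arms, we have the identity
$$\Big(\sum_a\frac{s_a^2}{N_a}\Big)\Big(\sum_aN_a\Big)=S^2+\sum_{a<b}s_as_b\,\psi\Big(\frac{s_aN_b}{s_bN_a}\Big).\tag{11}$$

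**Lemma 4.** *Let $h\in[0,\infty]$, and consider a BUD design with $h(t)\le h$ for $T^{4/5}\le t<T$.*

*(a) W.h.p., for all active $a,b$ with $s_a\ge s_b$ and all $t\le T$,*
$$N_a(t)\le(s_a/s_b)^{1-\varepsilon}N_b(t)+T^{1-c}.$$
*If $h(t)=h$ on that range of times, the restriction $s_a\ge s_b$ can be dropped.*

*(b) $T\,\mathbb EX_T^+\ge\mathbb ES^2+\Gamma(h)-O(L^{-7})$. Without the term $\Gamma(h)$, this bound holds for every sequential design.*

*Proof.* (a) Work on $\Omega$. By Lemma 2(d), at regular times $g_t(a)/g_t(b)\le e^\eta s_aN_b/(s_bN_a)$ with $\eta=T^{-c}$. Put $\kappa=(s_a/s_b)^{1-\varepsilon}$ and $W_t=N_a-e^{2\eta}\kappa N_b$. Note that $\kappa\preceq1$.

Suppose $t\ge T^{4/5}$ is regular and $W_t>0$. Then $g_t(a)/g_t(b)<(s_a/s_b)^\varepsilon$. For finite $h$ we have $\varepsilon r=1-\varepsilon$, so either hypothesis gives $\rho_t(a)\le\kappa\rho_t(b)$. For $h=\infty$ the same conclusion follows from $g_t(a)<g_t(b)$. Thus $W$ has nonpositive drift at these times. At all other times its drift is at most 1.

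Azuma's inequality gives $|N_a(t)-\sum_{i<t}\rho_i(a)|\le L\sqrt T$ for all arms and times, w.h.p. Sum the increments of $W$ since it was last nonpositive, and use Lemma 3(a). This gives $W_t\le T^{4/5}+L^C\sqrt T$. Since $(e^{2\eta}-1)\kappa T\preceq T^{1-c}$, the claim follows after decreasing $c$.

(b) Work on $\Omega\cap\{S>0\}$. If some active arm has $N_a(T)\le T/L^C$, with $C$ large, Lemma 2(a) gives $TX_T^+\ge L\ge S^2+\Psi_h$. Otherwise Lemma 2(d) shows that $TX_T^+$ is at least $1-O(T^{-c})$ times the right side of (11). As $\psi\ge0$ and $S$ is bounded, this proves the bound for every design.

For the BUD design in the second case, (a) gives
$$\frac{s_aN_b}{s_bN_a}\ge(s_a/s_b)^\varepsilon-T^{-c}\quad\text{when }s_a\ge s_b.$$
On $[1,\infty)$ the function $\psi$ is nondecreasing and 1-Lipschitz, with $\psi(1)=0$. So w.h.p. $TX_T^+\ge S^2+\Psi_h-O(T^{-c})$. Take expectations, using that $\Psi_h$ is bounded. ∎

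### A.5 Inactive Arms

Put $r_1=L/(\log L)^2$. Let $y=T^{-1/r}$ in Trial I and $y=T^{-1/(3r)}$ in Trial II. Let $t_0=L/2$ in Trial I, and let $t_0$ be any $o(T^{2/3})$ sequence in Trial II.

**Lemma 5.** *Fix $\delta\in(0,1)$ and let $r=r_T\in[r_1,\infty]$. Consider BUD designs such that $\min_{t_0\le t<T}r(t)\to\infty$, and $r(t)\ge r$ for $T^{1-\delta}\le t<T$. Then, for large $T$,*
$$T\,\mathbb EX_T^-\ge cy/L\ \text{ in Trial I},\qquad T\,\mathbb EX_T^-\ge(D-o(1))\,y\ \text{ in Trial II}.$$

*Proof.* Fix $\eta\in(0,1/4]$ and an inactive arm $b$, and work on $\Omega\cap\{S>0\}$. Put $x=yS/T$. Let $Q$ count the selections of $b$ at times $t\ge t_0$ with $g_t(b)\le(1-2\eta)x$.

Lemma 2 gives $\bar g_t\ge(1-o(1))S/T$ and $\bar g_t\succeq1/(t+1)$. By (2), the selection probability at such a time is at most $((1-\eta)y)^r$ if $t\ge T^{1-\delta}$. At earlier times it is at most $T^{-\delta r(t)/2}\le T^{-2}$. Thus
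$$\bar Q\le T((1-\eta)y)^r+T^{-1}.$$
The factor $(1-\eta)^r$ is smaller than every fixed negative power of $L$. By (3), outside an event of probability $o(1)$,
$$Q=0\ \text{ in Trial I},\qquad Q\le T^{2/3}/L^3\ \text{ in Trial II}.\tag{12}$$

*Trial II.* The gain of $b$ depends only on its own outcomes. Write $g^{(n)}$ for its value after $n$ of them. Suppose that $g_T(b)<(1-3\eta)x$, and let $n_0<N_b(T)$ be the last index with $g^{(n_0)}>(1-2\eta)x$.

Since $g^{(n_0+1)}\le C/T$, Lemma 2(c) gives $n_0\ge cT^{2/3}>t_0$. Every selection made from an index above $n_0$ is counted in $Q$. Hence
$$j:=N_b(T)-n_0\le Q+1\le Cn_0/L^3.$$
By Hoeffding's inequality and a union bound, w.h.p. every block of $i$ consecutive outcomes among the first $T$ has a sum within $\sqrt{2iL}$ of $i\xi$. It follows that
$$|z_{n_0+j}-z_{n_0}|\le C\sqrt{jL/n_0}+|z_{n_0}|\,j/n_0=O(1/L).$$
As $z_{n_0}^2\le C\log L$, formula (10) gives $g_T(b)/g^{(n_0)}=1+o(1)$. This contradicts our supposition.

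Therefore $g_T(b)\ge(1-3\eta)x$ outside an event of probability $o(1)$. Lemma 2(c) then gives $V_T(b)\ge(1-4\eta)\sigma(\xi)x$. Sum over inactive arms, take expectations, and let $\eta\downarrow0$.

*Trial I.* Take $b=2$ and $\eta=1/4$. Restrict $\theta$ to the set
$$H=\{\theta_2\in[0.1,0.2],\ \theta_0\in[0.4,0.5],\ \theta_1\in[0.7,0.8]\},$$
which has prior mass $10^{-3}$ and on which $S\ge c$. Let $f_n$ be the posterior density of arm 2 after $n$ outcomes. For a small constant $c_1$, let $n^\dagger$ be the first $n$ with
$$f_n(\theta_0)\le c_1L^2y/T.$$
Bayes' rule gives $f_{n+1}(\theta_0)\ge0.4f_n(\theta_0)$, so $n^\dagger\ge L/2$. On $\Omega$ we have $\hat\theta_{2,n}\in[0.05,0.25]$ for $L/2\le n\le T$. Then (4) gives $n^\dagger\le CL$, where for large $T$ the constant does not depend on $c_1$. We show that, outside an event of probability $o(1)$, arm 2 is never selected when $N_2=n^\dagger$.

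First suppose $N_0\ge L^{16}$. By (4), $(\log f_{n^\dagger})'\le-cL$ on $[0.3,1)$, and its absolute value is at most $CL$ on $[0.3,0.6]$. With (9), this gives
$$p_2\le P_t(\vartheta_2>\theta_0-1/L)+T^{-10}\le Cf_{n^\dagger}(\theta_0)/L+T^{-10}.$$
By (5) and (6), $g_t(2)\le Cp_2/L\le Cc_1y/T$. This is at most $x/2$ if $c_1$ is small, so (12) excludes a selection.

Next suppose $N_0<L^{16}$. By Lemma 3(b), there are at most $L^C$ such times. By (8), outside an event of probability $L^{-1/4}$ we have $P_t(H)\ge L^{-1/4}$ for all $t$. Then (5) and (6) give
$$g_t(0)\ge cL^{-1/4}/(N_0+2).$$
If $N_0\le\sqrt L$, use $g_t(2)\le C/L$ from Lemma 1(a). If $N_0>\sqrt L$, use (4) to obtain
$$g_t(2)\le p_2\le P_t(\vartheta_2>0.3)+P_t(\vartheta_0<0.3)\le Ce^{-c\sqrt L}.$$
In both cases $g_t(2)/\bar g_t\le CL^{-1/4}$. These times satisfy $t\ge n^\dagger\ge t_0$, where $r(t)\to\infty$ uniformly. By (2) their selection probabilities sum to $o(1)$, and (3) again excludes a selection.

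We conclude that $n=N_2(T)\le n^\dagger\le CL$ and $f_n(\theta_0)\ge0.4c_1L^2y/T$. By (4), $f_n\ge cf_n(\theta_0)$ on $[\theta_0+2/L,\theta_0+3/L]$. By Lemma 3(b) and (9), $P_T(\vartheta_0\le\theta_0+1/L)\ge1/2$. Therefore
$$E_T\phi_2^2\ge cf_n(\theta_0)L^{-3}\ge cy/(TL).$$
If $p_2\le1/2$, Cauchy–Schwarz gives $V_T(2)\ge(1-p_2)E_T\phi_2^2\ge cy/(TL)$. If $p_2>1/2$, Lemma 1(c) gives the larger bound $V_T(2)\ge g_T(2)^2\ge cL^{-4}$. Taking expectations over $H$ completes the proof. ∎

### A.6 Proofs of the Main Results

We first record a consequence of Lemma 4(a). Suppose that $h(t)=h$ for $t\ge T^{4/5}$, and that w.h.p. on $\{S>0\}$ the inactive arms receive $O(T^{4/5})$ patients. Apply the lemma to each active pair in both orders and sum. W.h.p., for active $a$ and $T/2\le t\le T$,
$$N_a(t)=(1+O(T^{-c}))\,t\,\frac{s_a^{1-\varepsilon}}{\sum_{b\text{ active}}s_b^{1-\varepsilon}}.\tag{13}$$
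Since $\tau=T(1+O(L^{-3}))$, Lemma 2(d) and (11) give
$$TX_\tau^+\le S^2+\Psi_h+O(L^{-3}).\tag{14}$$

**Proof of Proposition 1.** Lemma 4(b) gives the lower bound on $R_T^\star$. After the balanced phase, w.h.p. every arm has at least $cT^{4/5}$ patients. From then on, Lemma 2(b,c) shows that $g_t(b)$ and $V_t(b)$ are $\preceq T^{-6/5}$ for each inactive experimental arm. If $S>0$, these arms are never selected again, because $\bar g_t\succeq1/T$. So (14) holds with $\Psi_\infty=0$. If $S=0$, then $X_\tau=X_\tau^-$. In both cases $TX_\tau\le S^2+O(L^{-3})$ w.h.p., and Lemma 3(d) applies. ∎

**Proof of Theorems 1 and 2.**

*Lower bounds.* Lemma 4(b) and Proposition 1 give, for every $h\in[0,\infty]$,
$$\mathcal R_T(h)\ge\Gamma(h)+T\,\mathbb EX_T^--O(L^{-3}).\tag{15}$$
For $r\ge r_1$, apply Lemma 5. For $2\le r<r_1$ we have $y=O(L^{-3})$, so (15) suffices.

*Upper bounds.* Let $r\ge2$. Lemma 3(c) covers $\{S=0\}$, so assume $S>0$ and let $b$ be inactive. Put $\nu=0$ in Trial I and $\nu=(2+2r)/(2+3r)\in[2/3,3/4]$ in Trial II. We claim that $N_b(T)\preceq T^\nu$ w.h.p. Recall that $\bar g_t\succeq1/T$.

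In Trial I, Lemmas 1(c), 2(b) and 3(b) give $g_t(b)\le T^{-10}$ once $N_b\ge L^C$. Then $\rho_t(b)\le1/T$. In Trial II, Lemma 2(c) gives $g_t(b)/\bar g_t\le\frac12T^{-1/(2+3r)}$ once $N_b\ge L^CT^\nu$. Then $\rho_t(b)\le T^{\nu-1}$. In both cases the first inequality in (3) proves the claim. In particular, (13) and (14) hold.

The second inequality in (3) now gives $\sum_{t<T}\rho_t(b)\preceq T^\nu$ w.h.p. Markov's inequality over $\tau$ gives $\rho_\tau(b)\preceq T^{\nu-1}$ w.h.p. So the leader at time $\tau$ is active. Since $\tau$ is regular, Lemma 2(d) and (13) give
$$T\bar g_\tau\le(1+o(1))S_\varepsilon,\qquad S_\varepsilon=\max_{a\text{ active}}s_a^\varepsilon\sum_{a\text{ active}}s_a^{1-\varepsilon}.$$
Here $S_\varepsilon\le C$, and $S_\varepsilon\to S$ as $\varepsilon\to0$. By (2),
$$Tg_\tau(b)\le(1+o(1))\,S_\varepsilon\,(L^CT^{\nu-1})^{1/r}.\tag{16}$$
If $r\le r_1$, the last factor is at most $e^{-(\log L)^2/5}\le L^{-3}$. If $r\ge r_1$, it equals $(1+o(1))y$ uniformly, because $(\log L)/r$ and $L/r^2$ tend to zero.

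In Trial I, regularity and Lemma 2(b) give $p_b\le T^{-1/5}$, and (13) gives $N_0(\tau)\succeq T$. Lemma 1(d) and (16) yield
$$TX_\tau^-\le Cy/L+O(L^{-3}).$$
In Trial II, (16) and Lemma 2(c) force $N_b\ge L^{C_1}$. Thus (10) yields
$$TX_\tau^-\le(1+o(1))\,\sigma(\xi)(K-k)S_\varepsilon\,y+O(L^{-3}).$$
Add (14) and apply Lemma 3(d), using bounded convergence for $S_\varepsilon$ when $r\ge r_1$. This proves both expansions.

*Remaining claims of Theorem 2.* By (15), exponents $h\le1$ have regret at least $\Gamma(1)-o(1)$. For $h\ge1$, the expansion tends to zero exactly when $\Gamma(h)\to0$ and $T^{-1/(6h)}\to0$. This is the stated condition on $h_T$. The last claim follows from Proposition 1, Lemma 4(b), and Lemma 5 with $r=\infty$ and $\delta=1/4$. ∎

**Verification of Example 1.** For uniform $U$ we have $\mathbb E\sigma(U)=\pi/8$ and $\mathbb E\sigma^2(U)=1/6$. The first and third rows then follow from Proposition 1 and Theorem 2. The convergence of the proportions is (13) with $\varepsilon=0$.

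Under balanced randomization, w.h.p. $N_a(t)=(1+o(1))T/K$ for $t\in\{\tau,T\}$. Lemma 2(c,d) gives $TX_t=K\sum_as_a^2+o(1)$ at both times. Taking expectations at $T$ bounds the risk from below, and Lemma 3(d) bounds it from above. Hence $TR_T\to K^2q/6$. ∎

**Proof of Theorem 3.** Note that $B_T=G/(2h_T^\circ)^2$. At $h=h_T^\circ$, the second term in either expansion is $O(L^{-2})=o(B_T)$. So (1) gives $\mathcal R_T(h_T^\circ)\sim B_T$.

For each fixed $x>0$, (1) and (15) show that
$$\mathcal R_T(h)\ge(x^{-2}-o(1))B_T\quad\text{for all }h\le xh_T^\circ.$$
For each fixed $x>1$ and all $h\ge xh_T^\circ$, the second term is at least $cL^{-1-1/x}$ in Trial I and $cL^{-2/x}$ in Trial II. Both are of larger order than $B_T$. Taking $x$ close to 1 on either side proves (i) and (ii).

For (iii), fix $x>1$. Suppose first that $h(T)\le xh_T^\circ$ for infinitely many $T$. By monotonicity, Lemma 4(b) applies at these horizons with $h=xh_T^\circ$. Together with Proposition 1, it gives $\limsup\mathcal R_T/B_T\ge x^{-2}$.

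Otherwise $h(t)>xh_t^\circ$ for all large $t$. Choose $\delta>0$ so that $x'=(1-\delta)x>1$. Then $h(t)\to\infty$, and $h(t)\ge x'h_T^\circ$ for $T^{1-\delta}\le t<T$. Apply Lemma 5 with $t_0=L/2$ and $r=2x'h_T^\circ$. With Lemma 4(b) and Proposition 1, it gives $\mathcal R_T/B_T\to\infty$. In both cases the limit superior is at least $x^{-2}$, and we let $x\downarrow1$. ∎
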